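# What the Full Edgeworth Series Determines about a Neural Network Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a fully connected neural network with Gaussian weights has an Edgeworth expansion of every order. We fix the width $n$ and ask how much of the output law is determined by all the terms together. We measure this by the total variation diameter of the set of conditionally Gaussian laws with the same series. For ReLU-like activations and finitely many non-degenerate inputs, the diameter is zero with at most two hidden layers and is $e^{-\Theta(n)}$ with three or more. In dimension one, the diameter left by the first $2k$ terms equals, up to a factor $3+\log k$, the Christoffel function at zero of the conditional variance, and a mixture of $k+1$ Gaussians attains this accuracy. For bias-free ReLU and linear networks of depth $L$ we compute the exact exponent, which for ReLU is asymptotic to $\pi^2/(30L)$. When $L/n\to\tau>0$ the diameter does not vanish: the largest probability with which a conditionally Gaussian variable having all the cumulants of the ReLU network can equal zero converges to $\prod_{j\ge1}(1-e^{-5\tau j})$.

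**Keywords:** Edgeworth expansion; Neural networks; Conditionally Gaussian random variables; Moment problem; Christoffel function; Total variation distance.

**AMS classification:** 60E10, 60F10, 44A60, 42C05, 68T07.

## 1 Introduction

A randomly initialized network is approximately Gaussian when its hidden layers are wide [16, 10, 6], and the corrections at width $n$ are described by its cumulants [12]. Celli [5] turns these cumulants into Edgeworth expansions whose total variation error is of order $n^{-m}$, for each fixed $m$. Nica and Ortmann [17] obtain the rate $n^{-2}$ with a differently centered expansion. The simulations in [5] show that, at a given width, adding terms can make the approximation worse. It is also known that no truncation reproduces the heavy tails of the output [23].

Such failures might be due only to the way the series is summed. They might also mean that information is absent from the series. This suggests the following question.

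*At a fixed width, how accurately can the law of the output be recovered from its entire Edgeworth series, by any method whatsoever?*

The closest earlier results come from two directions. The first is the Stieltjes moment problem. Products of three or more gamma variables are not determined by their moments [3, 14], and neither is the log-normal law [21, 7]. At one input, the conditional variance of a bias-free linear or ReLU network is such a product, or a mixture of such products [23, 18]. In that special case a qualitative change at depth three is therefore to be expected. These results do not say how far apart the corresponding output laws can be, or how this depends on the width.

The second is the comparison of Gaussian *location* mixtures through their moments [22, 15]. Do and Dao [9] recently found the optimal rate of recovery from finitely many moments over a class with sub-Gaussian tails. There the error tends to zero as the number of moments grows. For deep networks, which are covariance mixtures with heavy tails, it does not.

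We show that the threshold at three hidden layers holds for general ReLU-like activations, with biases and with several inputs and outputs. We then identify the missing information in the scalar case. We compute its exact exponential rate at fixed depth, and study its limit when depth and width are proportional.

### 1.1 Structure of the paper

Section 2 defines the model and the quantities we study. Section 3 states the four theorems, and Section 4 applies them to Bayesian posteriors. Appendices A–D prove the theorems, and Appendix E proves the technical lemmas.

## 2 Technical setup

### 2.1 Notations

We write $\|\cdot\|$ for the total variation norm of a signed measure, and $d_{TV}(P,P')=\frac12\|P-P'\|$. The block-diagonal matrix with $p$ blocks equal to $a$ is $a^{\oplus p}$, and $\phi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. We set $(q;q)_k=\prod_{j=1}^k(1-q^j)$ for $k\le\infty$. Constants $c,C>0$ may change from line to line and never depend on the width.

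Throughout, $B$ has the arcsine law $\mathrm{Beta}(\frac12,\frac12)$, so that
$$\mathbb E B^{-s}=\frac{\Gamma(\frac12-s)}{\sqrt\pi\,\Gamma(1-s)}\quad(s<\tfrac12),\qquad \mathbb E\log B=-\log4,\qquad \operatorname{Var}\log B=\frac{\pi^2}3 .$$
The relative entropy between the laws of $A'$ and $A$ is $D(A'\|A)$. By Jensen's inequality, if $F\ge0$ and $\log F(A')$ is integrable, then
$$\mathbb E\log F(A')\le\log\mathbb EF(A)+D(A'\|A).\tag{2.1}$$

### 2.2 Fully connected neural networks

We use the model of [5, 12]. It has $L$ hidden layers of widths $cn\le n_1,\dots,n_L\le Cn$, independent Gaussian weights with variance parameter $C_W>0$, and Gaussian biases of variance $C_b\ge0$. There are $d$ inputs and $p$ outputs.

Let $z^{(\ell)}\in\mathbb R^{n_\ell\times d}$ be the pre-activations of layer $\ell$. Given the earlier layers, its rows are independent with law $\mathcal N(0,A^{(\ell)})$. Here $A^{(1)}=K^{(1)}$ is the deterministic input covariance, and
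$$A^{(\ell+1)}=C_b\mathbf 1\mathbf 1^T+\frac{C_W}{n_\ell}\,\sigma(z^{(\ell)})^T\sigma(z^{(\ell)}).\tag{2.2}$$
The infinite-width covariances satisfy $K^{(\ell+1)}=\Phi(K^{(\ell)})$, where $\Phi(a)=C_b\mathbf 1\mathbf 1^T+C_W\mathbb E[\sigma(G)\sigma(G)^T]$ with $G\sim\mathcal N(0,a)$. Put $A=A^{(L+1)}$ and $K=K^{(L+1)}$, and let $\mu_n$ be the law of $A$.

**Assumption 1.** The activation $\sigma$ is continuous, $|\sigma(x)|\le C(1+|x|)$, and the matrices $K^{(1)},\dots,K^{(L+1)}$ are invertible.

**Assumption 2.** On some half-line $[x_*,\infty)$, the activation is $C^1$ and $c\le\sigma'\le C$.

The invertibility condition is that of [5]. The conditions on $\sigma$ hold for ReLU, leaky ReLU, GELU, SiLU, ELU, softplus and the identity. Our exact results concern a narrower setting.

**Assumption 3.** We have $d=p=1$, $C_b=0$, $n_1=\dots=n_L=n$, the input is nonzero, and $\sigma$ is ReLU or the identity.

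In this case, after a rescaling that affects none of our statements, $K=1$ and $A=X_1\cdots X_L$. The $X_\ell$ are independent averages of $n$ independent copies of $\zeta$. Here $\zeta=2\max(g,0)^2$ for ReLU and $\zeta=g^2$ for the identity, with $g\sim\mathcal N(0,1)$. Thus $\kappa:=\operatorname{Var}\zeta$ equals $5$ and $2$ respectively, and $\mu_n(\{0\})\le L2^{-n}$.

Let $I$ be the Cramér rate function of $\zeta$. For the identity it is $I_0(x)=\frac12(x-1-\log x)$. For ReLU, $\mathbb Ee^{t\zeta}=(1+r)/2$ with $r=(1-4t)^{-1/2}$, which gives
$$x=\frac{2r^3}{1+r},\qquad I(x)=\frac{r(r-1)}2-\log\frac{1+r}2,\qquad xI'(x)=\frac{r(r-1)}2.\tag{2.3}$$
Since $(1+r)/2\ge\sqrt r$, we have $I\le I_0/2$ for ReLU.

### 2.3 The Edgeworth series and its ambiguity

Let $\mu$ be a law on positive semi-definite $d\times d$ matrices. Write $\mathcal N_a=\mathcal N(0,a^{\oplus p})$ and $P_\mu=\int\mathcal N_a\,\mu(da)$, so that the network output has law $P_{\mu_n}$. The terms of the Edgeworth series are
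$$e_j^\mu=\int\psi_j(a,\cdot)\,\mu(da),\qquad \psi_j(a,x)=\frac1{j!}\,\partial_t^j\,\phi_{(K+t(a-K))^{\oplus p}}(x)\Big|_{t=0}.$$
By [5, Lemma 3], the expansion studied there is the signed measure $\gamma_{\mu,m}$ with density $\sum_{j<2m}e_j^\mu$. The Fourier transform of $e_j^\mu$ is
$$e^{-\langle\xi,K^{\oplus p}\xi\rangle/2}\,\frac{(-1)^j}{2^jj!}\int\langle\xi,(a-K)^{\oplus p}\xi\rangle^j\,\mu(da).\tag{2.4}$$
Knowing $e_1^\mu,\dots,e_k^\mu$ is therefore the same as knowing the first $k$ moments of every quadratic form $\langle\xi,a^{\oplus p}\xi\rangle$. Equivalently, it is the same as knowing the cumulants of $P_\mu$ up to order $2k$.

**Definition 1.** Suppose that $\mu$ has finite moments of all orders, and let $k\le\infty$. Let $\mathcal C_k(\mu)$ be the set of laws $\nu$ that have a finite $j$-th moment and satisfy $e_j^\nu=e_j^\mu$ for every integer $j\le k$. The *ambiguity* of order $k$ is
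$$\Delta_k(\mu)=\sup\{d_{TV}(P_\nu,P_{\nu'}):\nu,\nu'\in\mathcal C_k(\mu)\}.$$

Any summation method applied to the first $k$ terms returns the same answer on all of $\mathcal C_k(\mu)$. The smallest possible worst-case error on this class thus lies between $\Delta_k/2$ and $\Delta_k$.

For $d=1$, the *Christoffel function at zero* is
$$\lambda_k(\mu)=\min\Big\{\int R^2\,d\mu:\ \deg R\le k,\ R(0)=1\Big\},\qquad\lambda_\infty(\mu)=\inf_k\lambda_k(\mu).$$

**Lemma 1** (classical; see [1, 11]). *Let $\mu$ be a law on $[0,\infty)$ with infinite support and finite moments, and let $k\ge1$. The minimizer $R_k$ above has $k$ simple zeros $x_1,\dots,x_k>0$. The moments of $\mu$ up to order $2k$ are shared by a law $\nu_k$ on $\{0,x_1,\dots,x_k\}$ (the Gauss–Radau rule) and by a law on $k+1$ positive points (the Gauss rule). The law $\nu_k$ depends only on these moments.*

## 3 Our contribution

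The first result applies to every scalar conditionally Gaussian law as in Lemma 1. The Christoffel function classically bounds the mass that a law with given moments can place at a point [1]. We show that its value at the single point $0$ controls the whole total variation distance between the mixtures.

**Theorem 1.** *Let $d=p=1$ and let $\mu$ be as in Lemma 1. For every $k\ge1$,*
$$\lambda_k(\mu)\le\Delta_{2k}(\mu)\le(3+\log k)\,\lambda_k(\mu).$$
*In particular, the upper bound applies to $d_{TV}(P_\mu,P_{\nu_k})$. Moreover, the largest value of $\nu(\{0\})$ over $\mathcal C_\infty(\mu)$ is $\lambda_\infty(\mu)$, so that $\Delta_\infty(\mu)\ge\lambda_\infty(\mu)-\mu(\{0\})$.*

The second result covers any number of inputs and outputs.

**Theorem 2.** *Let Assumption 1 hold, with $L$, $d$, $p$ and the inputs fixed.*

1. *If $L\le2$, or if $\sigma$ is bounded, then $\Delta_\infty(\mu_n)=0$ at every width.*
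2. *There are $\theta,c>0$ such that $\Delta_\infty(\mu_n)\le\Delta_{2\lfloor\theta n\rfloor}(\mu_n)\le e^{-cn}$ for large $n$.*
3. *If $L\ge3$ and Assumption 2 holds, then $\Delta_\infty(\mu_n)\ge e^{-Cn}$ whenever all hidden widths are at least $d$.*

Under Assumption 3 the two exponents can be matched.

**Theorem 3.** *Let Assumption 3 hold, fix $L\ge3$, and set*
$$c_L=L\,\inf_{x>0}\mathbb E\,I\big(xB^{-1/L}\big).$$
*Then*
$$\lim_{n\to\infty}\frac1n\log\Delta_\infty(\mu_n)=\lim_{n\to\infty}\frac1n\log\lambda_\infty(\mu_n)=-c_L .$$
*For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for $k=\lceil C_\varepsilon n\rceil$ and large $n$,*
$$d_{TV}(P_{\mu_n},P_{\nu_k})\le\Delta_{2k}(\mu_n)\le e^{-n(c_L-\varepsilon)}.$$
*Moreover, $Lc_L\to\pi^2/(6\kappa)$ as $L\to\infty$. For the identity,*
$$c_L=c_L^{\mathrm{id}}:=\frac L2\log\frac{\Gamma(\frac12-\frac1L)}{\sqrt\pi\,\Gamma(1-\frac1L)}-\log2 .$$

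**Remark 1.** Truncating the series loses most of this exponent. By Lemma 5, even with the best order at each width,
$$\inf_md_{TV}(P_{\mu_n},\gamma_{\mu_n,m})\ge e^{-nLI(2^{1/L})-o(n)}.$$
For the identity and $L=3$ the exponent here is $0.043\ldots$, whereas $c_3^{\mathrm{id}}=0.568\ldots$. For both activations, $c_L/(LI(2^{1/L}))\to\pi^2/(3\log^22)\approx6.85$ as $L\to\infty$. The better approximation $P_{\nu_k}$ is also a probability measure.

Finally, we let the depth grow with the width.

**Theorem 4.** *Let Assumption 3 hold with $L/n\to\tau\in(0,\infty)$, and put $q=e^{-\kappa\tau}$. Then*
$$\lim_{n\to\infty}\lambda_\infty(\mu_n)=(q;q)_\infty=\prod_{j\ge1}(1-e^{-\kappa\tau j}).$$
*With an absolute constant $C$,*
$$(q;q)_\infty\le\liminf_n\Delta_\infty(\mu_n)\le\limsup_n\Delta_\infty(\mu_n)\le C\log(2+1/\tau)\,(q;q)_\infty .$$

**Remark 2.** For a wide ReLU network with $L=n/5$, the product is $0.504\ldots$. The output is zero with probability at most $L2^{-n}$. Yet some conditionally Gaussian variable with exactly the same cumulants is zero with probability more than one half.

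The log-normal limit of $A$ is known [13, 18], and the value $(q;q)_\infty$ for the log-normal law belongs to the theory of Stieltjes–Wigert polynomials [7]. Convergence of moments only gives $\limsup\lambda_\infty(\mu_n)\le(q;q)_\infty$. The new part is the opposite inequality.

**Remark 3.** For $d>1$, or for other activations, we obtain the order $e^{-\Theta(n)}$ but do not identify the exponent.

## 4 Consequences for Bayesian learning

In [5, Section 4], an Edgeworth expansion replaces the prior in Bayes' formula. Our results limit the accuracy of every substitution based on the series.

Work under Assumption 3, and let $\mathcal L:\mathbb R\to(0,\infty)$ be a bounded continuous likelihood. Let $\Pi_\nu\propto\mathcal L\,P_\nu$ be the posterior. Denote by $\Delta_n^{\mathcal L}$ the $d_{TV}$-diameter of $\{\Pi_\nu:\nu\in\mathcal C_\infty(\mu_n)\}$.

**Corollary 1.** *In the setting of Theorem 3, $\frac1n\log\Delta_n^{\mathcal L}\to-c_L$ and $d_{TV}(\Pi_{\mu_n},\Pi_{\nu_k})\le Ce^{-n(c_L-\varepsilon)}$. In the setting of Theorem 4, $\liminf\Delta_n^{\mathcal L}\ge(q;q)_\infty\,\mathcal L(0)/\|\mathcal L\|_\infty$.*

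*Proof.* In both settings $P_{\mu_n}$ converges weakly, so $\int\mathcal L\,dP_{\mu_n}\ge c$. Hence $d_{TV}(\Pi_{\mu_n},\Pi_\nu)\le C\,d_{TV}(P_{\mu_n},P_\nu)$ for all $\nu$, which gives the upper bounds.

For the lower bounds, take $\nu\in\mathcal C_\infty(\mu_n)$ with $\nu(\{0\})=\lambda_\infty(\mu_n)$. Then $\Pi_\nu(\{0\})\ge\lambda_\infty(\mu_n)\mathcal L(0)/\|\mathcal L\|_\infty$, while $\Pi_{\mu_n}(\{0\})\le CL2^{-n}$. The latter is negligible, because $c_L<\log2$ by (C.1). ∎

For $\mathcal L(z)=e^{-(z-y)^2/2}$ and $\nu_k=\sum_iw_i\delta_{x_i}$, the posterior $\Pi_{\nu_k}$ is explicit. It is the mixture of the laws $\mathcal N\big(\frac{x_iy}{1+x_i},\frac{x_i}{1+x_i}\big)$ with weights proportional to $w_i\phi_{1+x_i}(y)$.

## A Proof of Theorem 1

### A.1 Upper bound

**Lemma 2.** *Let $S$ be a sum of $N$ independent exponential variables with arbitrary positive means. Then $\xi\mapsto\mathbb P(S>\xi^2/2)$ is the Fourier transform of a signed measure $M_S$ on $\mathbb R$ with $\|M_S\|\le\frac2\pi(2+\log4N)$.*

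Let $R=R_k$, so that $R(a)=\prod_i(1-a/x_i)$. Let $H_a$ be the Hermite interpolant that matches $a\mapsto\mathcal N_a$ and its first derivative at $x_1,\dots,x_k$. It is a polynomial in $a$ of degree less than $2k$, whose coefficients are finite signed measures.

Regard the Fourier transform of $\mathcal N_a-H_a$ as a function of $s=\xi^2/2$. It is the interpolation error of $a\mapsto e^{-as}$. Its Laplace transform in $s$, at $z>0$, is therefore the interpolation error of $a\mapsto(z+a)^{-1}$, namely
$$\frac{R(a)^2}{(z+a)R(-z)^2}=R(a)^2\,\frac{\mathbb Ee^{-zS}}{z+a}.$$
Here $S$ is a sum of $2k$ independent exponential variables, two with each rate $x_i$.

Let $E$ be an independent standard exponential variable. The right-hand side is the Laplace transform of
$$R(a)^2\,\mathbb E\big[e^{-a(s-S)}1_{\{S\le s\}}\big]=R(a)^2\big(\mathbb P(S+E/a>s)-\mathbb P(S>s)\big).$$
Consequently,
$$\mathcal N_a-H_a=R(a)^2\,(M_{S+E/a}-M_S),\qquad a\ge0,$$
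where $M_{S+E/a}$ means $\delta_0$ when $a=0$.

If $\nu,\nu'\in\mathcal C_{2k}(\mu)$, then $\nu-\nu'$ annihilates both $H_a$ and $R(a)^2M_S$. Hence
$$P_\nu-P_{\nu'}=\int R(a)^2M_{S+E/a}\,(\nu-\nu')(da).$$
Since $\int R^2d\nu=\int R^2d\nu'=\lambda_k$, Lemma 2 gives
$$d_{TV}(P_\nu,P_{\nu'})\le\tfrac2\pi\big(2+\log(8k+4)\big)\lambda_k\le(3+\log k)\lambda_k .$$

### A.2 Lower bound

This part is classical. The Gauss–Radau rule satisfies $\nu_k(\{0\})=\int R_k^2\,d\nu_k=\lambda_k$. The mixture given by the Gauss rule has no atom, so $\Delta_{2k}\ge\lambda_k$.

The sequence $(\nu_k)$ is tight, and each of its moments is eventually constant. A weak limit point thus lies in $\mathcal C_\infty(\mu)$, and it gives the closed set $\{0\}$ mass at least $\lambda_\infty$. Conversely, every $\nu\in\mathcal C_\infty(\mu)$ satisfies $\nu(\{0\})\le\int R_k^2\,d\nu=\lambda_k$ for all $k$. Finally, $P_\nu(\{0\})=\nu(\{0\})$. ∎

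## B Proof of Theorem 2

### B.1 Uniqueness

Realize $z^{(\ell)}$ as $G_\ell(A^{(\ell)})^{1/2}$, with independent standard Gaussian matrices $G_\ell\in\mathbb R^{n_\ell\times d}$. By (2.2) and Assumption 1,
$$1+\operatorname{tr}A^{(\ell+1)}\le C\,(1+\operatorname{tr}A^{(\ell)})\,(1+\|G_\ell\|_{HS}^2/n_\ell).$$
Using $\mathbb E(\chi_N^2)^j\le(N+2j)^j$, we obtain
$$\big(\mathbb E(\operatorname{tr}A)^j\big)^{1/j}\le C(1+j/n)^L,\qquad j\ge1.\tag{B.1}$$

Carleman's criterion [1] states that a law on $[0,\infty)$ whose moments satisfy $\sum_jm_j^{-1/(2j)}=\infty$ is the only law on $[0,\infty)$ with those moments. For $L\le2$, it applies to each $\langle\xi,A^{\oplus p}\xi\rangle$ by (B.1). It also applies when $\sigma$, and hence $A$, is bounded.

By (2.4), each such quadratic form then has the same law under every $\nu\in\mathcal C_\infty(\mu_n)$. Its Laplace transform at $1/2$ is the characteristic function of $P_\nu$ at $\xi$. Hence $P_\nu=P_{\mu_n}$.

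### B.2 Upper bound

We use the Taylor expansion of [5], with Cauchy estimates to control the dependence on the order. Put $Q(a)=K^{-1/2}(a-K)K^{-1/2}$ and $\rho=\|Q(a)\|_{op}$.

After a linear change of variables, $\phi_{(K+t(a-K))^{\oplus p}}$ is a product of $pd$ Gaussian densities with variances $w_i=1+tq_i$, where $|q_i|\le\rho$. For complex $t$ with $|t|\rho\le\frac12$, its $L^1$ norm is $\prod_i(|w_i|/\operatorname{Re}w_i)^{1/2}\le3^{pd/2}$. Hence $\|\psi_j(a,\cdot)\|_1\le3^{pd/2}(2\rho)^j$.

When $\rho\le\frac14$, sum this bound over $j\ge2m$. When $\rho>\frac14$, sum it over $j<2m$ and use $\|\mathcal N_a\|=1$. In both cases,
$$\Big\|\mathcal N_a-\sum_{j<2m}\psi_j(a,x)\,dx\Big\|\le C(4\rho)^{2m}.$$

For a fixed $\frac14$-net $\mathcal U$ of the unit sphere, $\rho\le2\max_{u\in\mathcal U}|u^TQ(a)u|$. The moment of order $2m$ of $u^TQ(a)u$ is constant on $\mathcal C_{2m}(\mu_n)$. Therefore, with $C$ independent of $m$,
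$$\sup_{\nu\in\mathcal C_{2m}(\mu_n)}d_{TV}(P_\nu,\gamma_{\mu_n,m})\le C\,\mathbb E\big(8\|Q(A)\|_{op}\big)^{2m}.\tag{B.2}$$

Given $A^{(\ell)}=a$ in a bounded set, $A^{(\ell+1)}$ is an average of $n_\ell$ independent matrices with mean $\Phi(a)$ and uniformly sub-exponential entries. The map $\Phi$ is continuous. Bernstein's inequality and induction on $\ell$ give, for each $\varepsilon>0$,
$$\mathbb P(\|A^{(\ell)}-K^{(\ell)}\|_{op}>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon n}.$$
Split the expectation in (B.2) according to whether $\|Q(A)\|_{op}\le\frac1{16}$. By Cauchy–Schwarz and (B.1), for $m\le n$ it is at most $4^{-m}+C^me^{-cn}$. Taking $m=\lfloor\theta n\rfloor$ with $\theta$ small proves part 2.

### B.3 Lower bound

Put $\alpha=1/L<\frac12$ and $A_0=C_b\mathbf 1\mathbf 1^T$.

*Step 1: mass along rays.* Let $U_\ell\in\mathbb R^{n_\ell\times d}$ have independent rows. Row $i$ is uniform on $\mathbf 1+\mathbf e_j+[0,\frac1{2d}]^d$, where $j\equiv i\pmod d$ and $\mathbf e_j$ is the $j$-th basis vector. All entries lie in $[1,3]$.

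Up to their order, any $d$ consecutive rows form a matrix within operator distance $\frac12$ of $\mathrm{Id}+\mathbf 1\mathbf 1^T$. The eigenvalues of $U_\ell^TU_\ell/n_\ell$ therefore always lie in $[c,C]$.

Fix $u\ge u_0:=\max(1,\sigma(x_*))$. Suppose that the eigenvalues of $A^{(\ell)}$ lie in $[cu^{2\ell-2},Cu^{2\ell-2}]$, as they do for $\ell=1$. By Assumption 2, each point of $[u^\ell,3u^\ell]$ has a preimage under $\sigma$ in $[x_*,Cu^\ell]$. By a change of variables, the conditional law of a row of $\sigma(z^{(\ell)})$ dominates the measure with density $cu^{-(\ell-1)d}e^{-Cu^2}$ on $[u^\ell,3u^\ell]^d$.

The conditional law of $\sigma(z^{(\ell)})$ thus dominates $e^{-Cnu^2}\operatorname{Law}(u^\ell U_\ell)$. On the support of this law, the eigenvalue condition holds for $A^{(\ell+1)}$. Iterate, and put $r=u^{2L}$ and $M=C_WU_L^TU_L/n_L$. We get
$$\mu_n\ge e^{-Cnr^\alpha}\operatorname{Law}(A_0+rM)\qquad\text{for all }r\ge b:=u_0^{2L}.$$
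Averaging against the probability density $b/r^2$ on $[b,\infty)$ gives a constant $C_1$ such that
$$\mu_n\ge\mathbb E\int_b^\infty\delta_{A_0+rM}\,e^{-C_1nr^\alpha}\,dr.\tag{B.3}$$

*Step 2: moving mass to a singular matrix.* We use an oscillating density of the kind introduced by Stieltjes [21]. Let $t=C_1n/\cos\pi\alpha$, and let $R$ be a polynomial. The function $R(w)e^{-t(b-w)^\alpha}$ is analytic off $[b,\infty)$. Since $\alpha<\frac12$, it decays faster than any power of $|w|$. Cauchy's formula gives, for $z\le0$,
$$e^{-t(b-z)^\alpha}R(z)=\int_b^\infty R(r)g_z(r)\,dr,\qquad g_z(r)=\frac{e^{-C_1n(r-b)^\alpha}\sin\big(t(r-b)^\alpha\sin\pi\alpha\big)}{\pi(r-z)}.\tag{B.4}$$

Take $z=0$ if $d\ge2$, and $z=-C_b/M$ if $d=1$. Then $|z|\le C$, and $A_*=A_0+zM$ is a deterministic singular positive semi-definite matrix. Define
$$\nu=\mu_n+e^{-C_1nb^\alpha}\,\mathbb E\Big[e^{-t(b-z)^\alpha}\delta_{A_*}-\int_b^\infty\delta_{A_0+rM}\,g_z(r)\,dr\Big].$$
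This measure is nonnegative, by (B.3) and $r^\alpha\le b^\alpha+(r-b)^\alpha$. By (B.4), it gives every polynomial in the matrix entries the same integral as $\mu_n$ does. Hence $\nu\in\mathcal C_\infty(\mu_n)$.

The range $\mathcal H$ of $A_*^{\oplus p}$ is a proper subspace, and all the matrices $A_0+rM$ with $r\ge b$ are invertible. Therefore
$$P_\nu(\mathcal H)-P_{\mu_n}(\mathcal H)=e^{-C_1nb^\alpha}\,\mathbb Ee^{-t(b-z)^\alpha}\ge e^{-Cn}.\qquad∎$$

## C Proof of Theorem 3

The lower bound adapts the Jensen argument behind the theorems of Szegő and Krein [1]. The upper bound follows the method of weighted logarithmic potentials, in which $c_L$ plays the role of the extremal value of the Mhaskar–Saff functional [20]. We construct the potential directly.

**Lemma 3.** *For $u\ge0$, let $v(u)=\mathbb E\log|1-uB|$. Let $\Xi$ be the square of a standard Cauchy variable.*

1. *The function $v$ is continuous, $v\le0$ on $[0,1]$, and $v(u)\ge\log(u/4)$, with equality for $u\ge1$.*
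2. *We have $\mathbb E\,v(u/B)=\log_+u$ and $\mathbb E\log|1-u/B|\ge0$.*
3. *We have $\mathbb E\log|1-u\Xi|=\log(1+u)$. For $u\le1$, also $\mathbb E\big|\log|1-u\Xi|\big|\le Cu^{1/3}$.*

### C.1 The constant

For the identity, the infimum defining $c_L$ is attained at $x=1/\mathbb EB^{-1/L}$. This gives $c_L^{\mathrm{id}}=\frac L2\log\mathbb EB^{-1/L}-\log2$, which is the stated formula. It decreases in $L$ by Lyapunov's inequality. Since $I\le I_0/2$ for ReLU,
$$c_L^{\mathrm{id}}\le c_3^{\mathrm{id}}<0.569<\log 2,\qquad c_L^{\mathrm{ReLU}}\le c_L^{\mathrm{id}}/2<0.285.\tag{C.1}$$

Let $J(s)=I(e^s)$, so that $Lc_L=\inf_sL^2\,\mathbb EJ((s-\log B)/L)$. We have $J(s)\sim s^2/(2\kappa)$ at zero, and $c\min(s^2,1)\le J(s)\le Cs^2e^{|s|}$ everywhere. The upper estimate permits dominated convergence for each fixed $s$. The lower estimate shows that near-minimizers stay bounded as $L\to\infty$, so Fatou's lemma applies along convergent subsequences of them. Hence
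$$\lim_{L\to\infty}Lc_L=\inf_s\frac{\mathbb E(s-\log B)^2}{2\kappa}=\frac{\pi^2}{6\kappa}.$$

### C.2 Lower bound

Let $f_n$ be the density of $X_1$ on $(0,\infty)$, and put $I_n(y)=-\frac1n\log(yf_n(y))$. We claim that
$$I_n(y)\le C(1+y+|\log y|),\qquad\limsup_nI_n(y_n)\le I(y)\quad\text{if }y_n\to y>0.\tag{C.2}$$

For the identity, Stirling's formula gives $yf_n(y)\ge ce^{-nI_0(y)}$. For ReLU, condition on the number $j=\varrho n\ge1$ of active neurons. With $h(\varrho)=\varrho\log(2\varrho)+(1-\varrho)\log(2-2\varrho)$, this gives
$$yf_n(y)\ge\frac c{n+1}\exp\Big(-n\Big[h(\varrho)+\varrho I_0\Big(\frac y{2\varrho}\Big)\Big]\Big).$$
The choice $\varrho=1$ proves the first part of (C.2). If $y=2r^3/(1+r)$ and $\varrho=r/(1+r)$, the bracket equals $I(y)$ by (2.3). Approximating this $\varrho$ by $j/n$ proves the second part.

Fix $x>0$ and put $X_\ell'=xB^{-1/L}e^{U_\ell}$, with $U_\ell$ independent and uniform on $[0,1/n]$. Then $A'=\prod_\ell X_\ell'$ has the form $G/B$, with $G$ independent of $B$. Each $R_k$ has positive zeros, so Lemma 3(2) gives $\mathbb E\log R_k(A')^2\ge0$. By (2.1), convexity of relative entropy and the data processing inequality,
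$$-\log\lambda_\infty(\mu_n)\le D(A'\|A)\le L\big(\log n+n\,\mathbb EI_n(X_1')\big).$$
Since $L\ge3$, the variable $B^{-1/L}$ is integrable. Apply the reverse Fatou lemma using (C.2), and then optimize in $x$. This yields
$$\liminf_n\tfrac1n\log\lambda_\infty(\mu_n)\ge-c_L .$$
The same bound holds for $\Delta_\infty(\mu_n)$, by Theorem 1, (C.1) and $\mu_n(\{0\})\le L2^{-n}$.

### C.3 Upper bound

For ReLU the function $J$ is not convex, so we first modify it. Let $x_0=0.27$. Define $\tilde I=I$ on $[x_0,\infty)$, and $\tilde I(x)=I(x_0)+x_0I'(x_0)\log(x/x_0)$ on $(0,x_0)$.

**Lemma 4.** *The function $s\mapsto\tilde I(e^s)$ is convex. For the identity, $\tilde I\le I_0$ and $3I(x_0)>0.86$. For ReLU, $\tilde I\le I_0/2$ and $3I(x_0)>0.309$; moreover $\tilde I\le I$ on $[\frac1{18},\infty)$ and $I>0.294$ on $[0,\frac1{18}]$.*

*Step 1: a potential.* Put $W(a)=L\tilde I(a^{1/L})$. For $T\ge2$, let $W_T\le W$ agree with $W$ on $(0,T]$ and continue along its tangent in the variable $\log a$. By convexity,
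$$W_T(a)=\beta_0-\beta\log a+\int\log_+(a/x)\,\eta(dx),$$
where $\beta>0$ and $\eta$ is a finite measure on $[x_0^L,T]$ of mass greater than $\beta$.

Let $\omega$ be the image of $\eta\otimes\operatorname{Law}(B)$ under $(x,B)\mapsto xB$. By Lemma 3(2), the integral above equals $\int v(a/t)\,\omega(dt)$. Since $\omega$ has no atoms, we can choose $b=b_T$ with $\omega((0,b])=\beta$. Define
$$V(a)=\int_{t>b}v(a/t)\,\omega(dt),\qquad h_T=\beta_0-\int_{t\le b}\log(4t)\,\omega(dt).$$
By Lemma 3(1), $V$ is continuous on $[0,\infty)$, $V\le0$ on $[0,b]$, and
$$V(a)+h_T\le W_T(a)\ \text{ for }a>0,\quad\text{with equality for }a\ge b.\tag{C.3}$$

*Step 2: the constant $h_T$.* By Lemma 3(2), $\mathbb EV(b'/B)\ge0$ for all $b'>0$, with equality at $b'=b$. So (C.3) gives
$$h_T=\mathbb EW_T(b/B)\le\inf_{b'>0}\mathbb EW(b'/B).$$
By Lemma 4 and (C.1), $h_T<0.569$ for the identity and $h_T<0.285$ for ReLU. In both cases,
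$$W_T(b)=V(b)+h_T\le h_T<3I(x_0)\le W(x_0^L).$$
It follows that $b_T>x_0^L$. Also $b_T$ is bounded in $T$, because $W_2(b_T)\le h_T$. Along any sequence $T\to\infty$ with $b_T\to b_*$, Fatou's lemma gives
$$\liminf h_T\ge\mathbb EW(b_*/B)=L\,\mathbb EI\big(b_*^{1/L}B^{-1/L}\big)\ge c_L .$$
Given $\varepsilon>0$, we may therefore fix $T$ with $h_T\ge c_L-\varepsilon$.

*Step 3: comparison with the layers.* We claim that
$$V(a)+h_T\le\sum_{\ell=1}^LI(y_\ell)\qquad\text{whenever }a=y_1\cdots y_L,\ y_\ell\ge0.\tag{C.4}$$
If $\tilde I(y_\ell)\le I(y_\ell)$ for all $\ell$, then Jensen's inequality gives $\sum I(y_\ell)\ge W(a)$, and (C.3) applies. This settles the identity, for which $I(0)=\infty$.

If $a\ge1$, replace each $y_\ell$ by $\max(y_\ell,1)$. This does not increase the sum and does not decrease $W(a)$, so again $\sum I(y_\ell)\ge W(a)$.

It remains to treat ReLU when $a<1$ and some $y_\ell<\frac1{18}$. Then the sum exceeds $0.294>h_T$, and it suffices to show $V(a)\le0$. We know this for $a\le b$. For $b<a<1$, we have $V(a)=W_T(a)-h_T\le W_T(b)-h_T\le0$.

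*Step 4: a polynomial.* By definition, $V(a)=\int\log|1-aw|\,\vartheta(dw)$ for a measure $\vartheta$ on $(0,1/b]$ of finite mass $M>0$. Choose measures $\frac MN\sum_{i\le N}\delta_{w_i}$ on $(0,1/b]$ converging weakly to $\vartheta$. Set
$$F_N(a)=\prod_{i\le N}(1-aw_i),\qquad V_N=\frac MN\log|F_N| .$$
The kernel $\log|1-aw|$ is upper semicontinuous, so $\limsup V_N(a_N)\le V(a)$ whenever $a_N\to a$. Since $V$ is continuous, on any fixed compact interval we have $V_N\le V+\varepsilon$ for large $N$. For $a$ beyond a threshold independent of $N$, we have $V_N(a)\le M\log(1+a/b)\le W(a)-h_T$.

By Step 3, one fixed $N$, independent of $n$, therefore satisfies
$$V_N(A)\le\sum_\ell I(X_\ell)-c_L+2\varepsilon\qquad\text{almost surely.}$$

Chernoff's bound [8] gives $\mathbb P(nI(X_1)>s)\le2e^{-s}$. Hence $\mathbb Ee^{\theta nI(X_1)}\le2/(1-\theta)$ for $0<\theta<1$. Put $j=\lfloor\theta nN/(2M)\rfloor$. Then
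$$\lambda_{jN}(\mu_n)\le\mathbb EF_N(A)^{2j}\le\Big(\frac2{1-\theta}\Big)^L\exp\Big(-\frac{2jM}N(c_L-2\varepsilon)\Big).$$
Here $jN=O(n)$ and $2jM/N=\theta n+O(1)$. Since $\varepsilon$ and $1-\theta$ are arbitrarily small, Theorem 1 gives all the upper bounds in Theorem 3. ∎

## D Proof of Theorem 4

Write $A_n$ for $A$, and put $s^2=\kappa\tau$. The sum $\sum_\ell(X_\ell-1)$ converges in law to $\mathcal N(0,s^2)$. Also $\sum_\ell(X_\ell-1)^2\to s^2$ in probability, and $\sum_\ell\mathbb E|X_\ell-1|^3\to0$. Hence $A_n$ converges in law to $A_\infty$, where $\log A_\infty\sim\mathcal N(-s^2/2,s^2)$. Moreover,
$$\mathbb EA_n^j=\Big(1+\frac\kappa n\binom j2+O(n^{-2})\Big)^L\longrightarrow m_j:=e^{s^2j(j-1)/2}=\mathbb EA_\infty^j .$$

### D.1 Upper bound

The number $\lambda_k$ is the squared $L^2$ distance from $1$ to the span of $a,\dots,a^k$, and so is a ratio of Gram determinants. For $A_\infty$, the normalized monomials $1,\dots,a^k$ have Gram matrix $(q^{(i-j)^2/2})_{i,j}$. By Vandermonde's formula, its determinant is $\prod_{0\le i<j\le k}(1-q^{j-i})$. Therefore
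$$\lim_n\lambda_k(\mu_n)=\lambda_k(\operatorname{Law}A_\infty)=(q;q)_k.\tag{D.1}$$
This gives $\limsup\lambda_\infty(\mu_n)\le(q;q)_\infty$.

By Theorem 1, it also gives $\limsup\Delta_\infty(\mu_n)\le(3+\log k)(q;q)_k$. For $k=\lceil2(1-q)^{-2}\rceil$ we have $\sum_{j>k}q^j\le e^{-2}$, so $(q;q)_k\le2(q;q)_\infty$. This proves the stated upper bound.

### D.2 Lower bound

By Theorem 1, it remains to show that $\Lambda:=\liminf\lambda_\infty(\mu_n)\ge(q;q)_\infty$. Along a subsequence, choose minimizers $F_n$ from Lemma 1, of suitable degrees, such that $\mathbb EF_n(A_n)^2\to\Lambda$. These expectations are at most $1$. Since the zeros are positive, $|F_n(z)|\le F_n(-|z|)$, and $r\mapsto F_n(-r)$ increases from $1$.

*Step 1: compactness.* Multiplying $X_\ell$ by $y$ amounts to giving its $n$ underlying Gaussians variance $y$. Hence $D(yX_\ell\|X_\ell)\le nI_0(y)$. Let $\Xi$ be as in Lemma 3 and independent of $A_n$. For fixed $r\ge1$, dominated convergence gives
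$$D(r\Xi A_n\|A_n)\le nL\,\mathbb EI_0\big((r\Xi)^{1/L}\big)\longrightarrow\frac{\mathbb E\log^2(r\Xi)}{4\tau}.$$
On the other hand, by Lemma 3(3),
$$\mathbb E\log|F_n(r\Xi A_n)|=\mathbb E\log F_n(-rA_n)\ge\mathbb P(A_n\ge1)\log F_n(-r).$$
Since $\mathbb P(A_n\ge1)$ has a positive limit, (2.1) yields
$$\limsup_n\log F_n(-r)\le C(1+\log^2r).$$

By Montel's theorem, a subsequence of $(F_n)$ converges locally uniformly to an entire function $f$ of order zero, with $f(0)=1$. The theorems of Hurwitz and Hadamard [4] give $f(z)=\prod_i(1-z/x_i)$, where $x_i>0$ and $\sum_ix_i^{-1/3}<\infty$. Since $F_n(A_n)$ converges in law to $f(A_\infty)$, we have $\mathbb Ef(A_\infty)^2\le\Lambda$.

*Step 2: growth of the limit.* Polynomials are not dense in $L^2$ of the log-normal law, so (D.1) does not yet apply to $f$. We need a sharp bound on its coefficients.

Lemma 3(3) and Fubini's theorem give $\log f(-r)=\mathbb E\log|f(r\Xi)|$. The variable $\log\Xi$ is centered, with finite variance and finite differential entropy. Hence, with a constant independent of $r$,
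$$D(r\Xi\|A_\infty)=\frac{(\log r+s^2/2)^2}{2s^2}+\text{const}.$$
By (2.1),
$$f(-r)^2\le C\exp\frac{(\log r+s^2/2)^2}{2s^2},\qquad r>0 .$$
The Taylor coefficients of $f$ satisfy $|f_j|r^j\le f(-r)$. Choosing $\log r=(2j-\frac12)s^2$ gives
$$f_j^2\le Ce^{-s^2j(2j-1)}=C/m_{2j}.$$

*Step 3: conclusion.* For $0<\theta<1$ we now have $\sum_j|f_j|\theta^j\sqrt{m_{2j}}<\infty$. So $f(\theta A_\infty)$ is an $L^2$ limit of polynomials in $A_\infty$ with constant term $1$. By (D.1),
$$\mathbb Ef(\theta A_\infty)^2\ge(q;q)_\infty .$$
Let $\theta\uparrow1$. On $[0,1]$ the function $f$ is bounded, and the law of $\theta A_\infty$ converges in total variation to that of $A_\infty$. On $[1,\infty)$, the density of $\theta A_\infty$ is at most that of $A_\infty$. Hence $(q;q)_\infty\le\mathbb Ef(A_\infty)^2\le\Lambda$. ∎

## E Proof of technical lemmas

### E.1 Proof of Lemma 2

Rescaling $S$ does not change $\|M_S\|$, so assume that the means $\theta_i$ sum to $1$. One of them is at least $1/N$. The density $f$ of $S$ is therefore at most $N$.

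Let $f_i\le N$ be the density of $S$ plus an independent exponential variable of mean $\theta_i$. Differentiating the Laplace transform of $S$ shows that $sf(s)=\sum_i\theta_if_i(s)\le N$.

Put $T=\sqrt{2S}$. Its density at $\sqrt{2s}$ is $\sqrt{2s}f(s)\le\sqrt2N$. This density is unimodal, because $f$ is a convolution of log-concave functions and hence log-concave [19]. Its total variation is thus at most $2\sqrt2N$. Integration by parts and $\mathbb ET\le\sqrt2$ give
$$|\mathbb E\sin(Tx)|\le\min\big(\sqrt2\,x,\ 1,\ 2\sqrt2N/x\big),\qquad x>0 .$$
The inverse Fourier transform of $\mathbb P(T>|\xi|)$ is $\mathbb E\sin(Tx)/(\pi x)$. By the last bound, its $L^1$ norm is at most $\frac2\pi(2+\log4N)$. ∎

### E.2 Proof of Lemma 3

The potential of the arcsine law is classical [20]:
$$\mathbb E\log|w-B|=\begin{cases}-\log4,&0\le w\le1,\\[2pt] 2\log\frac{\sqrt w+\sqrt{w-1}}2,&w\ge1.\end{cases}$$
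Thus $v(u)=2\log\frac{1+\sqrt{1-u}}2$ for $u\le1$, and $v(u)=\log(u/4)$ for $u\ge1$. This proves part 1. It also gives $\mathbb E\log|1-u/B|=\mathbb E\log|B-u|+\log4\ge0$.

For $u\ge1$, we have $\mathbb Ev(u/B)=\log u-\mathbb E\log(4B)=\log u$. If $B'$ is an independent copy of $B$, then $\mathbb Ev(u/B)=\mathbb E\log|1-uB'/B|$. Exchanging $B$ and $B'$ gives $\mathbb Ev(u/B)=\log u+\mathbb Ev(u^{-1}/B)$, which is zero for $0<u\le1$. This proves part 2.

For a standard Cauchy variable $Y$ and real $w$, Poisson's formula gives $\mathbb E\log|w-Y|=\log|w-i|$. Factoring $1-uY^2$ proves the identity in part 3. For the bound, note that $|\log|1-w||\le Cw^{1/3}$ for $w\ge0$ outside $[\frac12,2]$, and that $\mathbb E\,\Xi^{1/3}<\infty$. On $[\frac12,2]$, the density of $u\Xi$ is at most $C\sqrt u$. ∎

### E.3 Proof of Lemma 4

For the identity, $J$ is convex and $I_0(0.27)=0.289\ldots$, which proves the claims.

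For ReLU, use (2.3). The values $r=\frac13,\frac12,\frac35$ correspond to $x=\frac1{18},\frac16,x_0$. The slope of $J$ is $r(r-1)/2$, so $J$ is convex for $x\ge\frac16$ and concave for $x\le\frac16$. Hence $\tilde I(e^s)$ is convex, and $\tilde I\le I$ on $[\frac16,\infty)$.

We have $I(x_0)=\log\frac54-0.12=0.1031\ldots$ and $x_0I'(x_0)=-0.12$. Thus
$$\tilde I(\tfrac1{18})=I(x_0)+0.12\log4.86<0.293,\qquad I(\tfrac1{18})=\log\tfrac32-\tfrac19>0.294 .$$
Concavity now gives $\tilde I\le I$ on $[\frac1{18},\frac16]$. Monotonicity gives $I>0.294$ on $[0,\frac1{18}]$.

Finally, $\tilde I=I\le I_0/2$ on $[x_0,\infty)$. Below $x_0$, the slope of $I_0/2$ in the variable $\log x$ is $(x-1)/4<-0.12$, so the inequality persists. ∎

### E.4 The error of truncation

**Lemma 5.** *Under Assumption 3, with $L$ fixed,*
$$\liminf_n\frac1n\log\inf_{m\ge1}d_{TV}(P_{\mu_n},\gamma_{\mu_n,m})\ge-LI(2^{1/L}).$$

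*Proof.* We use the cosine test of [10, 5], at a frequency that depends on the order. Put $N=2m$ and $y=N(A-1)$. By (2.4) and Taylor's formula with integral remainder [2], the Fourier transform of $P_{\mu_n}-\gamma_{\mu_n,m}$ at $\xi=\sqrt{2N}$ equals
$$e^{-N}\,\mathbb E\Big[\frac{y^N}{N!}\int_0^1N(1-t)^{N-1}e^{-ty}\,dt\Big].$$
Since $N$ is even, Jensen's inequality and Stirling's formula bound this below by
$$cN^{-1/2}\,\mathbb E\big[(A-1)^Ne^{-|A-1|}\big]\ge c_\varepsilon\,\mathbb P(2+\varepsilon\le A\le3).$$
Here $0<\varepsilon<1$, and $c_\varepsilon>0$ does not depend on $N$. Apply Cramér's lower bound [8] to each $X_\ell$ on a small interval just above $(2+\varepsilon)^{1/L}$, and let $\varepsilon\to0$. ∎
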